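\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tan and Qin on the strong convergence of a self adaptive inertial viscosity-type Tseng's extragradient algorithm in real Hilbert spaces. Weak limits are identified as solutions by means of one fixed test point on a line segment. Norm convergence then follows from the fact that each sufficiently late step either contracts the error or ends with a small error. The proof needs no convergence lemma for real sequences and no preliminary bound on the iterates. It also shows that pseudomonotonicity is needed only on the feasible set.

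\medskip
\noindent\textbf{Keywords:} Pseudomonotone variational inequality; Tseng's extragradient method; inertial method; viscosity method; strong convergence

\noindent\textbf{MSC:} 47H05, 47J20, 47J25, 65K15
\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the convergence analysis of a projection method for variational inequalities. Throughout, $H$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, the set $C\subset H$ is nonempty, closed and convex, and $\A:H\to H$ is a mapping. The problem is to
\begin{equation}\label{VIP}
\text{find } p\in C \text{ such that } \ip{\A p}{x-p}\ge 0,\quad\forall x\in C. \tag{VIP}
\end{equation}
We write $\Omega=\mathrm{VI}(C,\A)$ for its set of solutions. The mapping $\A$ is called:
\begin{enumerate}[label=(\arabic*)]
\item \emph{monotone} on $D\subset H$ if $\ip{\A p-\A q}{p-q}\ge0$ for all $p,q\in D$;
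\item \emph{pseudomonotone} on $D$ if, for all $p,q\in D$,
\[
\ip{\A p}{q-p}\ge0\ \Longrightarrow\ \ip{\A q}{q-p}\ge0;
\]
\item \emph{$L$-Lipschitz continuous} on $D$, with $L>0$, if $\|\A p-\A q\|\le L\|p-q\|$ for all $p,q\in D$;
\item \emph{sequentially weakly continuous} on $C$ if $\{\A v_k\}$ converges weakly to $\A q$ whenever $\{v_k\}\subset C$ converges weakly to $q$.
\end{enumerate}

The extragradient method of Korpelevich~\cite{Kor} solves \eqref{VIP} with two metric projections $P_C$ per iteration. Tseng~\cite{Tseng} replaced the second one by an explicit correction:
\begin{equation}\label{TEGM}
\left\{\begin{aligned}
&y_n=P_C(x_n-\gamma\A x_n),\\
&x_{n+1}=y_n-\gamma(\A y_n-\A x_n),
\end{aligned}\right.\tag{TEGM}
\end{equation}
where $\gamma\in(0,1/L)$. For pseudomonotone, Lipschitz continuous and sequentially weakly continuous mappings, the weak convergence of these two methods was established by Vuong~\cite{Vuong} and by Bo\c{t}, Csetnek and Vuong~\cite{BCV}, respectively. Strongly convergent relatives appear in \cite{DMSV,THR,YL}, among many other works. Tan and Qin~\cite{TQ} combined \eqref{TEGM} with Polyak's inertia~\cite{Polyak}, Moudafi's viscosity step~\cite{Moudafi} and a step size that does not use $L$. Their main result \cite[Theorem~3.1]{TQ} is that the resulting scheme, Algorithm~\ref{alg1} below, converges in norm.

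The proofs of this theorem and of its relatives that are known to us have two substantial parts. The first shows that a weak limit $q$ of approximate solutions $v_k$ solves \eqref{VIP}. Following \cite{Vuong}, one moves each test point $x\in C$ to
\begin{equation}\label{shift}
x+\zeta_k\frac{\A v_k}{\|\A v_k\|^2},\qquad \zeta_k\to0,
\end{equation}
along a suitable subsequence. One then treats the case $\A q=0$ separately, proves that the displacements vanish, passes to the limit, and invokes Minty's lemma~\cite{CY,Minty}. This is the argument of \cite[Theorem~2.1]{BCV}, \cite[Lemma~3.6]{DMSV} and \cite[Lemma~3.2]{TQ}, and it is still used in recent work on quasimonotone problems \cite[Lemma~4.3]{PLA}. It applies the monotonicity assumption at the points \eqref{shift}, which may lie outside $C$.

The second part deduces norm convergence. One proves that the iterates are bounded and derives two recursive inequalities for the squared error. One then applies either the lemma of Saejung and Yotkaew~\cite{SY}, as in \cite{TQ}, or Xu's lemma~\cite{Xu} together with Maing\'e's distinction between eventually monotone and nonmonotone errors~\cite{Mainge}, as in \cite{DMSV}. General theorems on sequences of quasinonexpansive mappings \cite{AK,KM} carry out this second part for non-inertial schemes and take the first part as a hypothesis.

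We shorten both parts. The simplifications are: (1) the moving points \eqref{shift} are replaced by a single point of $C$, so no normalization, auxiliary sequence or exceptional case occurs; (2) the recursive inequalities and the sequence lemmas are replaced by the statement that, for a constant $\kappa>0$ and every $\eta>0$,
\[
\|x_{n+1}-u\|\le\max\{\eta,\ (1-\kappa\varphi_n)\|x_n-u\|\}\quad\text{for all large } n,
\]
where $u$ is the expected limit and $\varphi_n$ is the viscosity parameter; (3) boundedness is needed only at the indices where this statement fails, and there it follows from the same inequality that yields the contradiction. The ideas we borrow are identified in Remark~\ref{rem:credit}.

Section~\ref{sec2} lists the textbook facts that we use. Section~\ref{sec3} states the algorithm and contains the whole proof. Section~\ref{sec4} shows by an example that our hypotheses are strictly weaker than those of \cite{TQ}, and Section~\ref{sec5} concludes.

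\section{Preliminaries}\label{sec2}

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. For $s,z,y,u\in H$, expanding the squares gives
\begin{equation}\label{four}
\|s-u\|^2-\|z-u\|^2=\|s-y\|^2-\|z-y\|^2+2\ip{s-z}{y-u}.
\end{equation}
Only the following standard facts are used without proof; see, e.g., \cite{BC}.
\begin{enumerate}[label=(\arabic*)]
\item The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies
\begin{equation}\label{proj}
\ip{v-P_Kv}{x-P_Kv}\le0,\quad\forall v\in H,\ x\in K.
\end{equation}
\item Every bounded sequence in $H$ has a weakly convergent subsequence, and closed convex sets are weakly closed.
\item A contraction of $H$ has exactly one fixed point.
\end{enumerate}

\section{Main results}\label{sec3}

We work under the following assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $C$ is nonempty, closed and convex.
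\item\label{c2} $\Omega\ne\emptyset$.
\item\label{c3} $\A$ is $L$-Lipschitz continuous on $H$, and is pseudomonotone and sequentially weakly continuous on $C$.
\item\label{c4} $f:H\to H$ satisfies $\|f(x)-f(y)\|\le\rho\|x-y\|$ for all $x,y\in H$, where $\rho\in[0,1)$.
\item\label{c5} $\varphi_n\in(0,1)$ and $\epsilon_n>0$ satisfy $\varphi_n\to0$, $\sum_{n=1}^\infty\varphi_n=\infty$ and $\epsilon_n/\varphi_n\to0$.
\end{enumerate}
These are the assumptions of \cite{TQ}, except that pseudomonotonicity is required there on all of $H$. The algorithm is unchanged.

\begin{algorithm}[H]
\caption{The inertial viscosity-type Tseng's extragradient algorithm of Tan and Qin}
\label{alg1}
\begin{algorithmic}
\STATE \textbf{Initialization:} Choose $\delta>0$, $\gamma_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$.
\STATE \textbf{Iterative steps:} For $n\ge1$, set
\[
\left\{\begin{aligned}
&s_n=x_n+\delta_n(x_n-x_{n-1}),\\
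&y_n=P_C(s_n-\gamma_n\A s_n),\\
&z_n=y_n-\gamma_n(\A y_n-\A s_n),\\
&x_{n+1}=\varphi_nf(z_n)+(1-\varphi_n)z_n,
\end{aligned}\right.
\]
where
\begin{equation}\label{par}
\delta_n=\min\Big\{\frac{\epsilon_n}{\|x_n-x_{n-1}\|},\,\delta\Big\},\qquad
\gamma_{n+1}=\min\Big\{\frac{\phi\|s_n-y_n\|}{\|\A s_n-\A y_n\|},\,\gamma_n\Big\},
\end{equation}
and a fraction with zero denominator is read as $+\infty$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:inertia}
The inertial step enters the proof only through the bound $\|s_n-x_n\|\le\epsilon_n$, which is immediate from \eqref{par}. Note that $\epsilon_n\to0$ by \ref{c5}.
\end{remark}

Fix a number $\theta\in(\phi,1)$ for the rest of the paper.

\begin{lemma}\label{lem:step}
Under \ref{c1}--\ref{c3}, we have $\inf_n\gamma_n>0$, and there is $n_0$ such that
\[
\|z_n-y_n\|\le\theta\|s_n-y_n\|,\quad\forall n\ge n_0.
\]
\end{lemma}

\begin{proof}
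By \eqref{par} and Lipschitz continuity, $\gamma_n\ge\gamma_{n+1}\ge\min\{\gamma_1,\phi/L\}$. Hence $\{\gamma_n\}$ has a positive limit, and $\phi\gamma_n/\gamma_{n+1}\le\theta$ for large $n$. Again by \eqref{par},
$\|z_n-y_n\|=\gamma_n\|\A s_n-\A y_n\|\le(\phi\gamma_n/\gamma_{n+1})\|s_n-y_n\|$.
\end{proof}

The next lemma replaces the construction \eqref{shift}. It does not involve the algorithm.

\begin{lemma}\label{lem:weak}
Under \ref{c1}--\ref{c3}, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega=\{p\in C:\ip{\A y}{y-p}\ge0\ \text{for all } y\in C\}$. In particular, $\Omega$ is closed and convex.
\item If $\{v_k\}\subset C$, $v_k\rightharpoonup q$ and $\liminf_{k\to\infty}\ip{\A v_k}{x-v_k}\ge0$ for every $x\in C$, then $q\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any $q\in C\setminus\Omega$, and take $x\in C$ with $\ip{\A q}{x-q}<0$. By continuity, some point $w=q+t(x-q)\in C$ with $0<t<1$ satisfies $\ip{\A w}{x-q}<0$. Since $w-q$ and $x-w$ are positive multiples of $x-q$,
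\begin{equation}\label{seg}
\ip{\A w}{q-w}>0\qquad\text{and}\qquad\ip{\A q}{x-w}<0.
\end{equation}

(i) The inclusion $\subset$ follows from pseudomonotonicity. The first inequality in \eqref{seg} shows that no $q\in C\setminus\Omega$ belongs to the right-hand side. That set is an intersection of closed convex sets.

(ii) The weak limit $q$ lies in $C$. Suppose that $q\notin\Omega$, and take $x,w$ as in \eqref{seg}. For large $k$ we have $\ip{\A w}{v_k-w}>0$, and so $\ip{\A v_k}{v_k-w}\ge0$ by pseudomonotonicity. Since $\A v_k\rightharpoonup\A q$, it follows that
\[
\ip{\A v_k}{x-v_k}\le\ip{\A v_k}{x-w}\to\ip{\A q}{x-w}<0,
\]
contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{lem:tseng}
Under \ref{c1}--\ref{c3}, for all $n\ge n_0$,
\begin{align}
\ip{s_n-z_n}{x-y_n}&\le\gamma_n\ip{\A y_n}{x-y_n},&&\forall x\in C,\label{approx}\\
(1-\theta^2)\|s_n-y_n\|^2&\le\|s_n-u\|^2-\|z_n-u\|^2,&&\forall u\in\Omega.\label{descent}
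\end{align}
\end{lemma}

\begin{proof}
Since $s_n-z_n-\gamma_n\A y_n=(s_n-\gamma_n\A s_n)-y_n$, inequality \eqref{approx} is \eqref{proj}. Taking $x=u$ and using Lemma~\ref{lem:weak}(i), we get $\ip{s_n-z_n}{y_n-u}\ge0$. Now \eqref{four} and Lemma~\ref{lem:step} give \eqref{descent}.
\end{proof}

\begin{theorem}\label{thm}
Under \ref{c1}--\ref{c5}, the sequence $\{x_n\}$ of Algorithm~\ref{alg1} converges in norm to the unique point $u\in\Omega$ with $u=P_\Omega f(u)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weak}(i), $P_\Omega\circ f$ is a well-defined contraction, so $u$ exists and is unique. Put
\[
a_n=\|x_n-u\|,\qquad d=f(u)-u,\qquad \kappa=(1-\rho)/2\in(0,1/2].
\]

\noindent\textbf{Claim 1.} For every $\eta>0$, we have $a_{n+1}\le\max\{\eta,(1-\kappa\varphi_n)a_n\}$ for all large $n$.

Otherwise there are $\eta>0$ and an infinite set $I$ of indices $n\ge n_0$ such that
\begin{equation}\label{bad}
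a_{n+1}>\eta\qquad\text{and}\qquad a_{n+1}>(1-\kappa\varphi_n)a_n.
\end{equation}
In the rest of the proof of this claim, $n\in I$, and all limits are taken along $I$. By \eqref{descent} and Remark~\ref{rem:inertia}, $\|z_n-u\|\le\|s_n-u\|\le a_n+\epsilon_n$. Using \ref{c4}, and then $1-2\kappa\varphi_n\le(1-\kappa\varphi_n)^2$ and \eqref{bad}, we obtain
\[
\begin{aligned}
\|x_{n+1}-u-\varphi_nd\|&=\|\varphi_n(f(z_n)-f(u))+(1-\varphi_n)(z_n-u)\|\\
&\le(1-2\kappa\varphi_n)(a_n+\epsilon_n)\le(1-\kappa\varphi_n)a_{n+1}+\epsilon_n.
\end{aligned}
\]
The inner product of $x_{n+1}-u-\varphi_nd$ with $x_{n+1}-u$ equals $a_{n+1}^2-\varphi_n\ip{d}{x_{n+1}-u}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{key}
\kappa a_{n+1}^2\le\ip{d}{x_{n+1}-u}+\frac{\epsilon_n}{\varphi_n}\,a_{n+1}.
\end{equation}

In particular, $\kappa a_{n+1}\le\|d\|+\epsilon_n/\varphi_n$, while $a_n\le2a_{n+1}$ by \eqref{bad}. Thus $x_{n+1}$, $x_n$, $s_n$, $z_n$ and $f(z_n)$ are bounded on $I$. Since $s_n-x_n\to0$ and $x_{n+1}-z_n=\varphi_n(f(z_n)-z_n)\to0$, inequalities \eqref{descent} and \eqref{bad} yield
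\[
(1-\theta^2)\|s_n-y_n\|^2\le a_n^2-a_{n+1}^2+o(1)\le2\kappa\varphi_na_n^2+o(1)\to0.
\]
By Lemma~\ref{lem:step}, also $z_n-y_n\to0$. Hence $s_n-z_n\to0$ and $x_{n+1}-y_n\to0$.

After passing to an infinite subset of $I$, the bounded sequences $x_{n+1}$ and $y_n$ have a common weak limit $q$. From \eqref{approx} and $\inf_n\gamma_n>0$, we get $\liminf\ip{\A y_n}{x-y_n}\ge0$ for every $x\in C$. So $q\in\Omega$ by Lemma~\ref{lem:weak}(ii). Letting $n\to\infty$ in \eqref{key}, and applying \eqref{proj} to $u=P_\Omega f(u)$, we reach the contradiction
\[
0<\kappa\eta^2\le\ip{f(u)-u}{q-u}\le0.
\]

\noindent\textbf{Claim 2.} $a_n\to0$.

Let $\eta>0$, and let the inequality of Claim 1 hold for $n\ge N$. By induction,
\[
a_{n+1}\le\max\Big\{\eta,\ a_N\prod_{j=N}^n(1-\kappa\varphi_j)\Big\},\quad\forall n\ge N.
\]
The product tends to zero because $\sum_j\varphi_j=\infty$. Hence $\limsup_{n\to\infty}a_n\le\eta$, and $\eta$ is arbitrary.
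\end{proof}

By Remark~\ref{rem:inertia}, the same proof gives the following result. The choice $s_n=x_n$ recovers \cite[Corollary~3.1]{TQ}.

\begin{corollary}
Theorem~\ref{thm} remains true if $s_n$ in Algorithm~\ref{alg1} is any point of $H$ with $\|s_n-x_n\|\le\epsilon_n$.
\end{corollary}

\begin{remark}
It is known that weak continuity can be omitted for monotone $\A$; see \cite[Remark~3.2]{TQ}. In our proof it is used only in the last display of the proof of Lemma~\ref{lem:weak}. If $\A$ is monotone on $C$, that display can be replaced by
$\ip{\A v_k}{w-v_k}\le\ip{\A w}{w-v_k}\to\ip{\A w}{w-q}<0$.
\end{remark}

\begin{remark}\label{rem:credit}
The proof is related to earlier work as follows.
\begin{enumerate}[label=(\arabic*)]
\item Lemmas~\ref{lem:step} and~\ref{lem:tseng} are known and are proved here for completeness; see \cite{Tseng,YL}, \cite[Proposition~3.1 and Remark~3.4]{BCV} and \cite[Lemmas~3.1 and~3.3]{TQ}. Deriving \eqref{descent} from \eqref{four} and \eqref{approx} follows the view of Tseng's step as an inexact proximal step, due to Solodov and Svaiter~\cite{SS}.
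\item Lemma~\ref{lem:weak}(i) is Minty's lemma \cite{CY,Minty}, and the point $w$ comes from its classical proof. Our observation is that the same point, together with the second inequality in \eqref{seg}, also proves (ii).
\item Examining the indices with $a_{n+1}\ge a_n$, and substituting $a_{n+1}$ for $a_n$ there, is Maing\'e's idea~\cite{Mainge}. The product in Claim 2 is familiar from the proof of Xu's lemma~\cite{Xu}. Our modification is to compare $a_{n+1}$ with $(1-\kappa\varphi_n)a_n$. This splits the contraction $2\kappa\varphi_n$ of the viscosity step into two halves: one produces \eqref{key}, and the other drives Claim 2. The eventually monotone case, the auxiliary index sequence and the induction for boundedness then become unnecessary.
\end{enumerate}
\end{remark}

\section{An example}\label{sec4}

Since the algorithm is that of \cite{TQ}, we refer to that paper for numerical tests. The following problem satisfies our assumptions but not those of \cite[Theorem~3.1]{TQ}.

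\begin{example}
Let $e\in H$ be a unit vector, and put
\[
C=\{x\in H:\|x\|\le3\},\qquad \A x=\sin(\ip{x}{e})\,e.
\]
The mapping $\A$ is $1$-Lipschitz continuous and sequentially weakly continuous. For $p,q\in C$, the numbers $\alpha=\ip{p}{e}$ and $\beta=\ip{q}{e}$ lie in $(-\pi,\pi)$, where the sine has the sign of its argument. Hence
\[
\ip{\A p}{q-p}\ge0\ \Longrightarrow\ \alpha(\beta-\alpha)\ge0\ \Longrightarrow\ \beta(\beta-\alpha)\ge0\ \Longrightarrow\ \ip{\A q}{q-p}\ge0,
\]
so $\A$ is pseudomonotone on $C$. It is not pseudomonotone on $H$, because $p=\pi e$ and $q=\pi e/2$ give $\ip{\A p}{q-p}=0$ and $\ip{\A q}{q-p}=-\pi/2$.

Here $\Omega=\{p\in C:\ip{p}{e}=0\}$. Indeed, $\A$ vanishes at these points, and every other point of $C$ violates \eqref{VIP} at $x=0$. Thus \ref{c1}--\ref{c3} hold, and Theorem~\ref{thm} applies.
\end{example}

\section{The conclusion}\label{sec5}

We proved the strong convergence theorem of Tan and Qin from the basic properties of projections, weak compactness and the contraction principle. One point on a segment identifies the weak limits, and the single inequality \eqref{key} supplies both the required boundedness and the final contradiction. The algorithm, the admissible parameters and the limit are those of the original theorem, while pseudomonotonicity is assumed only on the feasible set.

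\end{document}
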